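# Recovery of Signals Sparse in Every Parallel Class by Sensing Matrices from Singular Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Jie built binary sensing matrices of coherence $q^{-d}$ from the subspaces $U$ of a singular linear space $V$ over $\mathbb F_q$ that satisfy $U+W=V$. Here $W$ has codimension $d$, and we take it to contain the distinguished subspace $E$. The columns fall into parallel classes according to $U\cap W$. We ask how many nonzero entries a signal may have in every class at once. Let $j$ be the difference between the dimensions of the column and row subspaces, and let $q\to\infty$ with all dimensions fixed. For $d>3j$, basis pursuit recovers every signal with up to $(\frac12-o(1))q^d$ nonzero entries in each class, and no decoder can improve the constant $\frac12$. The best guarantee for unstructured signals allows fewer than $q^d$ nonzero entries in total. For $E=0$ and $j=1$, the threshold is zero when $d=1$ and has order $q^{\min\{d,\,d(d-1)/2\}}$ when $d\ge2$.

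**Key–Words:** Compressed sensing matrices, Singular linear spaces, Sparsity in levels, Null space property, Hilbert function.

## 1 Introduction

Compressed sensing [1, 2] reconstructs a signal $x\in\mathbb R^t$ from the measurements $\Phi x$, where $\Phi$ is an $s\times t$ matrix. The standard decoder is basis pursuit,
$$\min_{x'\in\mathbb R^t}\|x'\|_1\quad\text{s.t.}\quad \Phi x'=\Phi x. \tag{1}$$
It *recovers* $x$ if $x$ is the only minimizer. Write $z_T$ for the restriction of a vector $z$ to a set $T$ of columns. Recovery follows from a null space inequality.

**Lemma 1.** [3, Section 4.3] *Suppose that $\alpha<\frac12$ and $\|z_T\|_1\le\alpha\|z\|_1+\beta\|\Phi z\|_1$ for all $z$. Then $\|x'\|_1\le\|x\|_1$ implies*
$$\|x-x'\|_1\le\frac{2}{1-2\alpha}\Big(\|x_{T^c}\|_1+\beta\|\Phi(x-x')\|_1\Big).$$
*In particular, basis pursuit recovers every signal supported on $T$.*

Deterministic binary matrices have been obtained from polynomials by DeVore [4], from finite geometries by Xia et al. [5], from singular linear spaces by Liu and Jie [6], and recently from orthogonal spaces [7]. They are usually analysed through the coherence $\mu$, the largest inner product of two distinct normalized columns. The following guarantee is due to Liu and Xia. Lotfi and Vidyasagar [9] extended it to noisy measurements.

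**Lemma 2.** [8] *If a binary matrix has constant column weight and coherence $\mu$, then basis pursuit recovers every signal with fewer than $1/\mu$ nonzero entries.*

The matrices of [6], recalled in Definition 3, have $\mu=q^{-d}$. Lemma 2 is sharp for them, but the null vector that shows this is concentrated in just two of their many parallel classes. It is therefore natural to ask:

*What is the largest number $r(\Phi)$ such that basis pursuit recovers every signal with at most $r(\Phi)$ nonzero entries in each parallel class?*

Fix all dimensions, let $q\to\infty$, and let $j$ be the difference between the dimensions of the column and row subspaces. In this paper we prove that $r(\Phi)=(\frac12-o(1))q^d$ whenever $d>3j$. Thus almost half of the sparsity that Lemma 2 grants to the whole signal is available in every class simultaneously.

When $E=0$ and $j=1$, we find the order of $r(\Phi)$ for every $d$. We do the same for the threshold $r_{\rm sep}(\Phi)$ of *separated* signals, whose supports contain no two subspaces of one class meeting in codimension one.

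| $E=0,\ j=1$ | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $r(\Phi)$ | $0$ | $\Theta(q)$ | $\Theta(q^3)$ | $(\frac12-o(1))q^d$ |
| $r_{\rm sep}(\Phi)$ | $0$ | $\Theta(q)$ | $\Theta(q^3)$ | $\Theta(q^{d(d-1)/2})$ |

The case $d=1$ is ordinary affine geometry, so the phenomenon depends on the parameter $d$ of [6].

Our signal model is an instance of sparsity in levels [10, 11]. For binary matrices, recovery beyond the coherence bound is usually proved by expansion, that is, by showing that the relevant columns are nearly disjoint [12, 13]. The closest geometric results are the Kakeya theorems [14, 15], their version for a grid of directions [16], and Walsh's incidence estimates [17]. These also bound unions or overlaps. In our setting, near disjointness can fail long before recovery does (see the remark after Lemma 4). We instead split the support into chains, along which dual certificates for single classes can be glued together.

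We borrow finite degree closures and their Hilbert functions from Nie and Wang [18]. The comparison of leading terms in Lemma 5 descends from [14, 15]. The quadric configuration in Theorem 10(b) is the known minimum subspace trade [19].

## 2 Singular linear spaces and rational flats

In this section we describe the matrices over an extension field and prove the lemmas needed later.

Let $V=\mathbb F_q^{(n+l)}$, and let $E$ be its distinguished $l$-dimensional subspace. A subspace $U$ has *type* $(i,h)$ if $\dim U=i$ and $\dim(U\cap E)=h$. Fix a subspace $W\supseteq E$ of codimension $d$. The paper [6] also allows $E\not\subseteq W$, but its formulas for the number of rows and the column weight measure types against $E\cap W$. With that reading, one replaces $E$ by $E\cap W$ below.

**Definition 3.** [6] *Let $0\le h_1\le h_2\le l/2$ and $1\le d=i_1-h_1<i_2-h_2\le n/2$. The rows and columns of $\Phi$ are the subspaces $U$ with $U+W=V$ of types $(i_1,h_1)$ and $(i_2,h_2)$, respectively. An entry is $1$ if the row is contained in the column, and $0$ otherwise.*

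Two columns belong to the same *parallel class* if they have the same intersection with $W$. A set of columns is *separated* if no two of its members in one class meet in dimension $i_2-1$. Throughout,
$$Q=q^d,\quad F=\mathbb F_Q,\quad j=i_2-i_1,\quad m=n+l-i_1,\quad b=2jmq^j,\quad \omega=Q^j\begin{bmatrix}h_2\\h_1\end{bmatrix}_q .$$

A subspace $S$ of $F^m$ is *rational* if it is spanned by vectors of $\mathbb F_q^m$. Its cosets are the *rational flats of direction $S$*, and they form a class. If $\dim S=j$, a change of coordinates over $\mathbb F_q$ gives
$$S=\{x_{j+1}=\dots=x_m=0\}. \tag{2}$$
The flats of direction $S$ are then the points of $F^m/S=F^{m-j}$. Two distinct such points are *adjacent*, written $a\sim a'$, if the line through them is rational. A set of flats is *separated* if it contains no adjacent pair. Let $A$ be the real incidence matrix of the points of $F^m$ against all rational $j$-flats.

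**Lemma 4.** *The rows of $\Phi$ split into blocks, and every column is nonzero on exactly $\omega/Q^j$ blocks. The nonzero columns of a block form a column submatrix of $A$. This identification preserves classes and separation.*

**Proof.** Choose a complement $V_0$ of $W$, and identify its dual with $F$ as an $\mathbb F_q$-space. A subspace $U$ with $U+W=V$ and $U\cap W=S$ has the form
$$\{v+w:\ v\in V_0,\ w\in W,\ w+S=\phi_U(v)\}$$
for a unique $\phi_U\in\operatorname{Hom}(V_0,W/S)=F\otimes(W/S)$. Its type depends only on $S$. Moreover, $U_1\subseteq U_2$ exactly when $S_1\subseteq S_2$ and $\phi_{U_1}$ reduces to $\phi_{U_2}$.

For a row, $S_1$ is an $h_1$-subspace of $E$. The rows with a given $S_1$ form a block, which we identify with $F\otimes(W/S_1)\cong F^m$. A column is nonzero on this block exactly when $S_1\subseteq S_2\cap E$. It is then the indicator of a coset of $F\otimes(S_2/S_1)$, which is a rational $j$-flat. This flat determines the column, and its direction determines the class.

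Finally, two columns $U,U'$ of one class meet in dimension $i_2-\operatorname{rank}(\phi_U-\phi_{U'})$. The maps of rank one are precisely the nonzero $F$-multiples of rational vectors. □

**Remark.** A rational $(j+1)$-flat contains $Q$ flats from each of more than $q^j$ classes. If we take $r\le Q$ from each, its points are covered more than $rq^{j-d}$ times on average. Expansion of $A$ therefore fails once $r$ is much larger than $q^{d-j}$.

Let $X\subseteq F^m$ and $0\le R<Q$. The Hilbert function $H_R(X)$ is the dimension of the space of functions on $X$ given by polynomials over $F$ of degree at most $R$. The closure $\operatorname{cl}_R(X)$ is the common zero set of all polynomials of degree at most $R$ that vanish on $X$. For a set of flats, both notions refer to its union. For a set $G$ of flats of direction $S$, let $\bar H_R(G)$ be the Hilbert function of $G$ regarded as a point set in $F^m/S$. We use three elementary facts.

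* **(H1)** $H_R(X\cup Y)\le H_R(X)+H_R(Y)$. If $Y\subseteq\operatorname{cl}_R(X)$, then $H_R(Y)\le H_R(X)$. See [18, Lemma 2.4 and Proposition 5.2].
* **(H2)** A $j$-flat not contained in $\operatorname{cl}_R(X)$ has at most $RQ^{j-1}$ points in it. This is the Schwartz–Zippel lemma.
* **(H3)** $H_R(G)\le\binom{R+j}{j}\bar H_R(G)$. To see this, expand a polynomial in the monomials in $x_1,\dots,x_j$, using the coordinates (2).

For a set $B$ of rational $j$-flats, $B_S$ denotes its members of direction $S$.

**Lemma 5.** *Let $\rho\ge0$ be an integer with $R+1=b(\rho+1)\le Q$. Then every set $B$ of rational $j$-flats satisfies*
$$H_R(B)\ge\frac12\binom{R+j}{j}\sum_S\bar H_\rho(B_S). \tag{3}$$

**Proof.** Replace each $B_S$ by a subset of size $\bar H_\rho(B_S)$ whose evaluation functionals in degree at most $\rho$ are independent. For each $U\in B_S$ there is then a polynomial $\Lambda_U$ of degree at most $\rho$ that equals $1$ on $U$ and $0$ on the other flats of $B_S$.

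In the coordinates (2), put
$$f_S=\prod_{\xi}\Big(\xi\prod_{i>j}(x_i-\xi)\Big),$$
where $\xi$ runs over the nonzero $\mathbb F_q$-linear forms in $x_1,\dots,x_j$. This polynomial has degree $g=(m-j+1)(q^j-1)<mq^j$, and none of its linear factors vanishes on $S$.

On any other rational $j$-subspace $S'$, some factor vanishes. Indeed, if $x_1,\dots,x_j$ are dependent on $S'$, then some $\xi$ vanishes there. Otherwise every $x_i$ with $i>j$ agrees on $S'$ with an $\mathbb F_q$-linear form in $x_1,\dots,x_j$, and one of these forms is nonzero.

For $U\in B_S$ let $P_U=f_S^{\rho+1}\Lambda_U$. Its degree is at most $D=(\rho+1)mq^j=(R+1)/(2j)$. Its restriction to $U$ has degree exactly $(\rho+1)g$. It vanishes on the other flats of $B_S$. On a flat of another direction, its restriction has degree at most
$$(\rho+1)(g-1)+\rho<(\rho+1)g .$$

Now consider $\sum_{U}P_U\psi_U$. Here $\psi_U$ is a polynomial of degree at most $R-D$ in the coordinates $x_1,\dots,x_j$ chosen for the direction of $U$, and not all $\psi_U$ are zero. Choose $U$ for which $\psi_U$ is nonzero of largest degree. On $U$, the term $P_U\psi_U$ has larger degree than every other term. The sum thus restricts to a nonzero polynomial of degree less than $Q$, hence to a nonzero function.

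It follows that $H_R(B)\ge|B|\binom{R-D+j}{j}$. This gives (3), because
$$\binom{R-D+j}{j}\Big/\binom{R+j}{j}=\prod_{i=1}^j\Big(1-\frac D{R+i}\Big)\ge1-\frac{jD}{R+1}=\frac12 .\qquad\square$$

**Definition 6.** *An $R$-chain is a set $C=G_1\cup\dots\cup G_p$ of rational $j$-flats such that each $G_i$ lies in one class, and no flat of $G_i$ is contained in $\operatorname{cl}_R(G_1\cup\dots\cup G_{i-1})$.*

The next lemma finds a chain that carries a substantial part of a given vector. It tries several degrees, and a higher degree comes with a proportionally larger share.

**Lemma 7.** *Let $T$ contain at most $r$ rational $j$-flats from each class, where $r\ge1$. Let $\nu\ge1$ be an integer with $b^\nu\le Q$, and put*
$$K=r^{1/\nu}b^{(\nu+1)/2}. \tag{4}$$
*For every real vector $z$ indexed by the rational $j$-flats, there are $i\in\{1,\dots,\nu\}$ and a $(b^i-1)$-chain $C\subseteq T$ with*
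$$\|z_C\|_1\ge\frac{b^i}{2\nu K}\|z_T\|_1 .$$

**Proof.** Put $R_i=b^i-1$, $\lambda_0=1/r$ and $\lambda_i=\lambda_{i-1}K/b^i$. Then $\lambda_\nu=1$. List $T$ as $U_1,U_2,\dots$ so that the numbers $w_u=|z_{U_u}|$ are nonincreasing. Put $T^u=\{U_1,\dots,U_u\}$ and $w_{|T|+1}=0$.

For each $i\in\{1,\dots,\nu\}$ separately, we build an $R_i$-chain $C_i$ in stages $u=1,\dots,|T|$, starting from the empty set. At stage $u$ we append, for as long as possible, a nonempty set $G\subseteq T^u$ such that:

* $G$ lies in one class;
* no flat of $G$ is contained in the degree $R_i$ closure of the current chain;
* $\bar H_{R_i}(G)\le\lambda_i|G|$.

Fix $u$. Let $X_i$ be the degree $R_i$ closure of the $i$-th chain at the end of stage $u$, and put $X_0=\emptyset$. Since $\lambda_\nu=1$, singletons satisfy the third condition for $i=\nu$. Hence $X_\nu$ contains every flat of $T^u$. Consequently $T^u$ is covered by the sets
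$$B_i=\{U\in T^u:\ U\subseteq X_i,\ U\not\subseteq X_{i-1}\},\qquad 1\le i\le\nu .$$

Every nonempty class $G=(B_i)_S$ satisfies $\bar H_{R_{i-1}}(G)\ge\lambda_{i-1}|G|$. For $i\ge2$, this holds because $G$ could not be appended to the $(i-1)$-th chain. For $i=1$, it says that $1\ge|G|/r$. Applying Lemma 5 on the left, and (H1) and (H3) on the right, we get
$$\frac12\binom{R_i+j}{j}\lambda_{i-1}|B_i|\le H_{R_i}(B_i)\le\binom{R_i+j}{j}\lambda_i|C_i\cap T^u| .$$
Therefore
$$u\le\sum_{i=1}^{\nu}2Kb^{-i}\,|C_i\cap T^u| .$$
Multiply by $w_u-w_{u+1}\ge0$ and sum over $u$. This yields $\|z_T\|_1\le\sum_i2Kb^{-i}\|z_{C_i}\|_1$, and one of the $\nu$ terms is at least $\|z_T\|_1/\nu$. □

**Lemma 8.** *Let $C$ be an $R$-chain with $q\le R+1\le Q$, and let $z_S$ denote the restriction of $z$ to the class of direction $S$. If $|C_S|\le Q$ for all $S$, then every $z$ satisfies*
$$\|z_C\|_1\le\sum_S\frac{|C_S|}{Q}\|z_S\|_1+\frac{5(R+1)}Q\|z\|_1+\frac{2}{Q^{j}}\|Az\|_1. \tag{5}$$
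*If $C$ is separated, then (5) holds without the sum over $S$ and without any bound on $|C_S|$.*

**Proof.** Put $\sigma(U)=\operatorname{sgn}z_U$ for $U\in C$, and $\sigma(U)=0$ otherwise. Write $\mathbb E_Uy$ for the mean of a real function $y$ on a flat $U$. We construct $y$ so that $\mathbb E_Uy$ is close to $\sigma(U)$ for every $U$.

*One class.* Let $G$ be one of the sets $G_i$, with direction $S$. Let $\sigma_G$ equal $\sigma$ on $G$ and $0$ on all other flats. Define a function on $F^m/S$ by
$$y_G(a)=\sigma_G(a)-\frac1Q\sum_{a'\in G,\ a'\sim a}\sigma(a').$$
Then $|y_G-\sigma_G|\le|G|/Q$ and $|y_G|\le2$.

Let $\Gamma$ be a rational line in $F^m/S$, and let $N(a')$ count the points of $\Gamma$ adjacent to $a'$. Then
$$\sum_{a\in\Gamma}y_G(a)=\sum_{a'\in G}\sigma(a')\Big(1_\Gamma(a')-\frac{N(a')}Q\Big).$$
If $a'\in\Gamma$, then $N(a')=Q-1$. If $a'\notin\Gamma$, then $N(a')\le q$, because the plane spanned by $a'$ and $\Gamma$ has at most $q+1$ rational directions and one of them is that of $\Gamma$. Thus
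$$\Big|\sum_{a\in\Gamma}y_G(a)\Big|\le q. \tag{6}$$
If $C$ is separated, we take $y_G=\sigma_G$ instead. Then (6) holds because $\Gamma$ contains at most one point of $G$.

Pull $y_G$ back to $F^m$. A rational $j$-flat $U$ of direction other than $S$ maps, with equal fibres, onto a rational flat of positive dimension in $F^m/S$. That flat is a disjoint union of rational lines, so (6) gives $|\mathbb E_Uy_G|\le q/Q$. In all cases, a flat $U$ of direction $S'$ satisfies
$$|\mathbb E_Uy_G-\sigma_G(U)|\le\frac{|C_{S'}|+q}{Q}. \tag{7}$$
The term $|C_{S'}|$ is absent in the separated case.

*Gluing.* Put $X_i=\operatorname{cl}_R(G_1\cup\dots\cup G_i)$ for $0\le i\le p$, so that $X_0=\emptyset$. Also put $X_{p+1}=F^m$, $G_{p+1}=\emptyset$ and $y_\emptyset=0$. Define $y=y_{G_i}$ on $X_i\setminus X_{i-1}$.

Given a flat $U$ of direction $S'$, let $i$ be least with $U\subseteq X_i$. By Definition 6, $U\in C$ if and only if $U\in G_i$. Hence $\sigma(U)=\sigma_{G_i}(U)$. On $U$, the functions $y$ and $y_{G_i}$ agree outside $X_{i-1}$. By (H2) they differ on at most a fraction $R/Q$ of $U$, and there by at most $4$. With (7), this gives
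$$|\mathbb E_Uy-\sigma(U)|\le\frac{|C_{S'}|+q+4R}{Q}\le\frac{|C_{S'}|+5(R+1)}{Q},$$
again without $|C_{S'}|$ in the separated case.

Finally, $\|z_C\|_1=\sum_U\sigma(U)z_U$, while
$$\sum_Uz_U\,\mathbb E_Uy=Q^{-j}\langle y,Az\rangle\le2Q^{-j}\|Az\|_1 .$$
Comparing the two sums proves the lemma. □

## 3 The recovery thresholds

In this section we prove the null space inequalities, give two obstructions, and deduce the thresholds. We then compare $\Phi$ with DeVore's matrices.

**Theorem 9.** *Let $T$ be a set of columns of $\Phi$ with at most $r$ members in each class, where $r\ge1$. Let $\nu\ge1$ be an integer with $b^\nu\le Q$, and define $K$ by (4). Then the following hold for all $z\in\mathbb R^t$.*

*(a) If $r\le Q$, $0<\delta<1$ and $L=2\nu K\ln(e/\delta)$, then*
$$\|z_T\|_1\le\Big(\frac{r+5L}{Q}+\delta\Big)\|z\|_1+\frac{2L}{b\,\omega}\|\Phi z\|_1 .$$

*(b) If $T$ is separated, then*
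$$\|z_T\|_1\le\frac{10\nu K}{Q}\|z\|_1+\frac{4\nu K}{b\,\omega}\|\Phi z\|_1 .$$

**Proof.** We first prove both statements with $A$ and $Q^j$ in place of $\Phi$ and $\omega$. We may assume that $z_T\neq0$.

For (b), take the chain given by Lemma 7. Apply the separated case of Lemma 8 with $R+1=b^i$, and multiply by $2\nu K/b^i$.

For (a), use Lemma 7 repeatedly to remove a chain from what remains of $T$. Stop as soon as the remaining $\ell_1$ mass is at most $\delta\|z_T\|_1$. A step with index $i$ removes at least a fraction $\theta=b^i/(2\nu K)$ of the remaining mass. In particular $\theta\le1$, and the mass is multiplied by at most $e^{-\theta}$.

The values of $\theta$ over all steps except the last therefore add up to at most $\ln(1/\delta)$. Hence the values of $b^i$ over all steps add up to at most $L$, and there are at most $L/b$ steps. Now add the inequalities (5) for these chains. They are disjoint subsets of $T$, so the sums over $S$ contribute at most $(r/Q)\|z\|_1$ altogether. The remaining mass contributes at most $\delta\|z\|_1$. This proves (a) for $A$.

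To pass to $\Phi$, apply these inequalities in each block of Lemma 4. Here $z$ and $T$ are restricted to the columns that are nonzero on the block, and $z$ is extended by zero to the other flats. Add over all blocks and divide by $\omega/Q^j$. □

By Lemma 1, these inequalities also give error bounds for noisy and approximately sparse signals whenever the coefficient of $\|z\|_1$ is below $\frac12$. The next theorem limits every decoder.

**Theorem 10.** *(a) There are two distinct signals with the same measurements, each having at most $\lceil Q/2\rceil$ nonzero entries in every class.*

*(b) If $l=0$, there are two distinct separated signals with the same measurements, each having at most $\prod_{i=1}^{d-j}(1+q^i)$ nonzero entries in every class. The product is $1$ when $d\le j$.*

**Proof.** (a) Choose a complement $V_0$ of $W$ and an $h_2$-subspace $S_0\subseteq E$. Choose $Y\subseteq W$ with $Y\cap E=0$ and $\dim Y=i_2-h_2-d+1$. This dimension lies between $2$ and $n-d$, so $Y$ exists and has two distinct hyperplanes $Y_1,Y_2$. Put $V'=V_0\oplus S_0\oplus Y$.

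For $i=1,2$, exactly $Q$ columns $U\subseteq V'$ have $U\cap W=S_0\oplus Y_i$. A row inside $V'$ meets $W$ in a subspace of $V'\cap E=S_0$, so it lies in exactly one of these $Q$ columns. Any other row lies in none.

We thus obtain a null vector with $Q$ entries $1$ in one class and $Q$ entries $-1$ in another. Write it as $x-x'$, where $x$ retains $\lceil Q/2\rceil$ of its entries in each of the two classes.

(b) Since $n\ge2d+2j$, the space $V$ contains a direct sum $Z\oplus O$ with $\dim Z=j-1$ and $\dim O=2d+2$. Give $O$ a hyperbolic quadratic form. Its maximal totally singular subspaces, the *generators*, have dimension $d+1$ and form two families. We use two standard facts [20]:

* two generators meeting in dimension $d$ belong to different families;
* a totally singular subspace of dimension $a\le d$ lies in exactly $\prod_{i=1}^{d-a}(1+q^i)$ generators of each family.

Fix a generator $M_0$. Choose a $d$-subspace $V_0\subseteq Z\oplus M_0$ with $Z\subseteq V_0$ if $j\le d$, and with $V_0\subseteq Z$ if $j>d$. After moving the whole configuration by an element of $GL(V)$, we may assume that $V=V_0\oplus W$.

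Let $x$ and $x'$ be the indicators of the columns of the form $Z\oplus M$, with $M$ in the first and second family respectively. They are distinct because $Z\oplus M_0$ is a column, and they are separated by the first fact.

If $Z\oplus M$ contains a row, then it is automatically a column. A row inside $Z\oplus O$ lies in $Z\oplus M$ exactly when its projection to $O$ lies in $M$. That projection has dimension at most $d$, so it lies in equally many generators of each family. Hence $\Phi x=\Phi x'$.

It remains to count the columns $U=Z\oplus M$ with a given $S=U\cap W$. If $j\le d$, then $Z\cap W=0$. So $M$ contains the $j$-dimensional projection of $S$ to $O$, and the second fact gives the bound. If $j>d$, then $U=V_0\oplus S$ is unique. □

The null vector in (a) has $2Q$ nonzero entries, which also shows that Lemma 2 is sharp for $\Phi$.

**Theorem 11.** *(a) For all parameters in Definition 3,*
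$$\frac Q2-16\sqrt{b^3Q}\,\ln(eQ)<r(\Phi)<\frac Q2. \tag{8}$$

*In (b)–(d), all dimensions are fixed, $q\to\infty$, and the implied constants depend on the dimensions.*

*(b) If $d>3j$, then $r(\Phi)=(\frac12-o(1))q^d$.*

*(c) If $d>j$ and $\gamma=\sum_{i\ge1}\max\{d-ij,0\}$, then $r(\Phi)=\Omega(q^{\min\{d,\gamma\}})$ and $r_{\rm sep}(\Phi)=\Omega(q^\gamma)$. In particular, $r(\Phi)=\Theta(q^d)$ when $d=3j$.*

*(d) Let $l=0$. Both thresholds are $0$ if $d\le j$, and both are $\Theta(q)$ if $d=j+1$. If $j=1$ and $d\ge2$, then*
$$r(\Phi)=\Theta\big(q^{\min\{d,\,d(d-1)/2\}}\big),\qquad r_{\rm sep}(\Phi)=\Theta\big(q^{d(d-1)/2}\big).$$

*All the upper bounds hold for every decoder.*

**Proof.** (a) The upper bound follows from Theorem 10(a). For the lower bound, put $\Delta=\sqrt{b^3Q}\ln(eQ)$, so that $\Delta>2$, and put $r=\lfloor Q/2-15\Delta\rfloor$. If $r<1$, the left side of (8) is negative and there is nothing to prove.

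Otherwise $Q>b^3$, and we may apply Theorem 9(a) with $\nu=2$ and $\delta=1/Q$. Here
$$L=4\sqrt{rb^3}\,\ln(eQ)\le2\sqrt2\,\Delta ,$$
so $r+5L+1<Q/2$. By Lemma 1, $r(\Phi)\ge r>Q/2-16\Delta$.

(b) This follows from (a), since $b^3=O(q^{3j})$.

(c) Take $\nu=\lceil d/j\rceil-1$. Then $\nu\ge1$ and $\nu j<d$, so $b^\nu\le Q$ for large $q$. Also $\gamma=\nu d-j\nu(\nu+1)/2$. By (4), the inequality $K\le\varepsilon Q$ is equivalent to
$$r\le\varepsilon^\nu(2jm)^{-\nu(\nu+1)/2}q^\gamma .$$
For a sufficiently small constant $\varepsilon$, the coefficient of $\|z\|_1$ in Theorem 9(b) is then below $\frac12$. The same is true in Theorem 9(a) if we also take $\delta=1/10$ and $r\le Q/10$. Now apply Lemma 1. For the last assertion, note that $\gamma=d$ when $d=3j$.

(d) Theorem 10(b) gives
$$r(\Phi)\le r_{\rm sep}(\Phi)<\prod_{i=1}^{d-j}(1+q^i).$$
Combine this with (a) and (c), noting that $\gamma=1$ when $d=j+1$, and that $\gamma=d(d-1)/2$ when $j=1$. □

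Since (8) is explicit, it also applies over a fixed field.

**Example 12.** *Take the family of [6, Example 10] with $l=0$, so that $q=2$, $j=2$ and $n=2d+4$. Then $b=16(d+4)$, and (8) gives $r(\Phi)=(\frac12-o(1))Q$ as $d\to\infty$. The number of classes is*
$$\begin{bmatrix}d+4\\2\end{bmatrix}_2=\frac{(16Q-1)(8Q-1)}3 .$$
*Basis pursuit therefore recovers all signals with $(\frac{64}3-o(1))Q^3$ nonzero entries spread evenly among the classes, whatever their values and their positions within the classes. Lemma 2 covers $Q-1$ nonzero entries. By contrast, the $8\times28$ matrix tested numerically in [6] has $l=0$ and $d=j=1$, so its threshold is $0$ by Theorem 10(b).*

We next turn to DeVore's construction [4], the benchmark used in [6]. Its rows are the points of $\mathbb F_{q'}^2$. Its columns are the graphs of the polynomials of degree at most $\rho$, and it has more columns than rows when $2\le\rho<q'$.

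These columns also fall into parallel classes, each consisting of polynomials that differ by constants. The two sets $\{aX:a\ne0\}$ and $\{aX^2:a\neq0\}$ have at most one member in each class. Both cover the origin $q'-1$ times, every point with two nonzero coordinates once, and no other point. They therefore give the same measurements, and the corresponding threshold of DeVore's matrix is $0$. This difference between the two constructions is not visible in their coherence.

Our results describe the matrices of [6]. They do not claim that these matrices use an optimal number of rows, and the constants in (8) make it useful only for large $Q$. For $l=0$, the order of $r(\Phi)$ remains open exactly when $j\ge2$ and $j+2\le d<3j$. In that range we have proved only
$$r(\Phi)=\Omega(q^{\gamma})\qquad\text{and}\qquad r(\Phi)=O\big(q^{\min\{d,\,(d-j)(d-j+1)/2\}}\big).$$
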